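# Achieving Optimal Cryptogenography for Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *cryptogenography* problem of Brody, Jakobsen, Scheder, and Winkler, one of $k$ players holds a secret bit. Using only public communication, the players must (a) *reveal* the bit and (b) *hide* its owner from a computationally unbounded adversary. The optimal success probability for many players has been open since 2014, with known bounds $0.5644$ and $0.75$. In this paper, we determine it. It equals $s^*=\frac12\mathbb E\max\{Z,Z'\}$, where $Z$ and $Z'$ are independent copies of an explicit functional of a Poisson process, and $0.621<s^*<0.625$. We prove that no protocol exceeds $s^*$, and we give a simple protocol that approaches it at rate $O(1/k)$. Both directions rest on *flattening* the adversary's posterior to a common threshold, which resembles a principle that Chen, Golubchik, and Pal used to design optimally private transparency reports. The same argument lowers the best upper bound for two players from $0.35183$ to $(\ln 2)/2<0.34658$.

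## 1 Introduction

A person who leaks a secret also leaks evidence of having known it. Without private channels or computational assumptions, the only protection is cover from other people who speak as if they might know the secret too. Brody et al. [2] introduced cryptogenography to measure this protection. A random player receives a random bit, everyone talks in public, and the transcript determines an output. An adversary then blames one player. The players win if the output is the bit and the blamed player is not its owner.

Without communication, the players win with probability below $1/2$. Brody et al. showed that sufficiently many players can reach $0.5644$ and that no number of players can exceed $3/4$. Later work treated two players [6, 11] or several owners [10]. *To our knowledge, neither many-player bound has been improved since.*

A similar adversary appears in a different problem. Chen, Golubchik, and Pal [3] minimize an adversary's maximum posterior confidence in a one-shot report about a binary decision. Their optimum flattens the joint probabilities of an outcome against a common threshold, and balances the two outcomes when they compete. The adversary in cryptogenography also acts on the largest posterior probability within one of two outcomes. We show that analogues of flattening and balancing are optimal in this interactive setting, provided that the thresholds rise during the conversation.

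**Goal** - Let $s_k$ be the optimal success probability of $k$ players. *We seek the value of $\lim_{k\to\infty}s_k$ and a protocol that approaches it.*

**Research Contributions** - Our results are as follows.

- We construct an index for each value of the bit and derive from it an upper bound for all protocols, with any number of rounds (see Sections 5.1 and 5.2).
- We give a protocol that balances the two indices, and we prove $s^*-2/k\le s_k\le s^*$ for every $k\ge2$. This settles the many-player problem (see Section 5.3).
- We prove $0.621<s^*<0.625$ and $s_2\le(\ln2)/2$. The latter improves on the computer-assisted bound of Scheder, Tang, and Zhang [11]. All calculations can be checked by hand (see Section 6).

## 2 Demonstrating the Gain from Withdrawals

Suppose that each of four players announces a bit, which we call that player's *side*. The owner announces the secret, and the three innocent players toss coins. Consider a two-against-two split. If the players stop now, their output is right with probability $1/2$, and the adversary then finds the owner with probability $1/2$. They win with probability $1/4$.

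Suppose instead that each innocent player withdraws after an independent exponential waiting time, while the owner never withdraws. The players stop at the first withdrawal and output the side that is still intact. Two of the three innocent players are on the wrong side, so the output is right with probability $2/3$. The two players on the intact side remain equally suspicious, so the players win with probability $1/3$.

Withdrawals thus reveal the bit while keeping the posterior flat on each side. When the sides have different sizes, we must decide which one should be thinned next. Our index answers this question.

## 3 Problem Setup

### 3.1 Protocols

We use the model of [2], as also presented in [6, Section 2]. Let $k\ge2$, and let $(X,J)$ be uniform on $\{0,1\}\times\{1,\dots,k\}$. Player $J$ has input $X$, and every other player has input $\bot$.

**Definition 1** (*Protocol*). A protocol is a finite binary tree. Each internal node specifies a speaker and three distributions for the next bit, one for each input $0,1,\bot$. Each leaf specifies an output bit. The protocol is *regular* if, at every node, each bit that is possible on input $0$ or $1$ is also possible on input $\bot$.

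Throughout, $U_1,U_2,\dots$ are independent uniform variables on $(0,1)$, and $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process. Vectors are divided coordinatewise, and $t_+=\max\{t,0\}$.

### 3.2 Adversarial Settings

The adversary knows the protocol, sees the transcript, and blames one player. We write $\mathrm{succ}(\pi)$ for the probability that protocol $\pi$ outputs $X$ and the blamed player is not $J$, minimized over the adversary's strategies. Then $s_k=\sup_\pi\mathrm{succ}(\pi)$.

## 4 Correctness-Anonymity Trade-off

### 4.1 Optimization Formulation

Fix a regular protocol. Let $\mathbb P_\bot$ be the law of the transcript when *all* players act on input $\bot$.

**Definition 2** (*Weights*). For a node $\tau$ with $\mathbb P_\bot(\tau)>0$, the weight $w_{x,j}(\tau)$ is the product, over the bits sent so far by player $j$, of their probability on input $x$ divided by their probability on input $\bot$. We write $w_x=(w_{x,1},\dots,w_{x,k})$ and
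$$V(y)=\sum_j y_j-\max_j y_j .$$

**Lemma 1.** *The value $s_k$ is the supremum over regular protocols. For a regular protocol with output $z$,*
$$\mathrm{succ}(\pi)=\frac1{2k}\,\mathbb E_\bot V(w_z). \tag{1}$$
*Under $\mathbb P_\bot$, a bit sent by player $j$ changes only the pair $(w_{0,j},w_{1,j})$ and preserves its conditional mean.*

*Proof.* For a fixed tree, the success probability is a finite sum of minima of polynomials in the message probabilities, so it is continuous in them. Mixing each $\bot$-distribution with a small amount of the uniform distribution proves the first claim.

For a regular protocol,
$$\Pr[\tau,\,X=x,\,J=j]=\mathbb P_\bot(\tau)\,w_{x,j}(\tau)/(2k).$$
At a leaf with output $z$, the adversary does best by blaming a player who maximizes $w_{z,j}$. This gives (1). Finally, each new likelihood ratio has conditional mean one under $\mathbb P_\bot$. ∎

### 4.2 Drawbacks of Existing Methods

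The concavity method of [2] bounds (1) by any function that dominates the payoff and does not increase in expectation when a player speaks. The method does not say which function to use. The functions in [2, 6] were chosen by hand, and the one in [11] was found by a numerical search over polynomials. None matches a known protocol. We obtain both the function and the protocol from a single index, which is why our bounds meet.

## 5 Optimal Many-Player Solution

### 5.1 Decomposition into Two Indices

We first treat one value of the bit in isolation.

**Definition 3** (*Scale and Index*). A *scale* is a nondecreasing sequence $(c_m)_{m\ge0}$ with $c_0=c_1=0<c_2$. The *index* of a nonnegative vector $y$, whose $i$-th largest entry is $y_{[i]}$, is
$$K(y)=\max_i\,c_i\,y_{[i]}=\max_{t>0}\;t\,c_{|\{j:\,y_j\ge t\}|}. \tag{2}$$
The empty vector has index zero. We define
$$K_m=K(1/U_1,\dots,1/U_m),\qquad Z=\sup_{i\ge 1}\frac{c_i}{\Gamma_i}.$$
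A prime denotes an independent copy. The scale is *dominant* if $\mathbb EK_m\ge m-1$ for all $m\ge1$.

The function $K$ is symmetric, continuous, nondecreasing, positively homogeneous, and unaffected by zero entries. Note that $K_0=K_1=0$.

**Lemma 2.** *For any scale, $K_m\ge c_m$ and $\mathbb EK_m<\infty$. For $m\ge1$ and positive $v\ge c_m$,*
$$\Pr[K_m\le v]=\frac{p_m(v)}{v^m},\qquad\text{where}\quad p_1(v)=v,\quad p_m(v)=m\int_{c_m}^v p_{m-1}(t)\,dt. \tag{3}$$
*There is a unique scale $c^*$ with $\mathbb EK_m=m-1$ for all $m\ge1$. Its terms are determined successively by*
$$\mathbb E\,(c^*_m-K_{m-1})_+=\frac1m\qquad(m\ge2). \tag{4}$$

*Proof.* The argument conditions on the largest of the $m$ uniform variables. It is given in Appendix A. ∎

*Lemma Insight* - A flat vector with $m$ entries equal to $M$ has payoff $V=(m-1)M$. The scale $c^*$ expresses this payoff exactly as the expected index $M\,\mathbb EK_m$.

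### 5.2 Solution Properties

Flattening extends this relation to arbitrary weights, as an inequality.

**Lemma 3** (*Flattening*). *For a dominant scale and every $y\in\mathbb R_{\ge0}^k$, we have $V(y)\le\mathbb E\,K(y/U)$.*

*Proof.* We may assume $M=\max_jy_j>0$. Let $S=\{j:y_j/U_j\ge M\}$. Each $j$ belongs to $S$ independently with probability $y_j/M$, so $S$ is nonempty. Given $S$, the variables $y_j/U_j$ with $j\in S$ are independent copies of $M/U_1$. Discarding the other entries gives
$$\mathbb E\,K(y/U)\ \ge\ M\,\mathbb E\big[|S|-1\big]=\sum_jy_j-M.\qquad ∎$$

We now combine the two values of the bit, using $U_j$ for one and $1-U_j$ for the other:
$$\Psi(w)=\mathbb E\max\Big\{K\Big(\frac{w_0}{U}\Big),\;K\Big(\frac{w_1}{1-U}\Big)\Big\}. \tag{5}$$

**Lemma 4.** *For any scale and any $j$, the function $\Psi$ is finite and is concave in the pair $(w_{0,j},w_{1,j})$.*

*Proof.* Once the other players' variables are fixed, both indices stay below a given value exactly when $U_j$ lies in an interval. The length of that interval is convex in the pair. Appendix B gives the details. ∎

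**Lemma 5.** *Let $\mathbf 1$ denote the weights that are all equal to one. For every dominant scale,*
$$s_k\ \le\ \frac{\Psi(\mathbf 1)}{2k}\ \le\ \frac12\,\mathbb E\max\{Z,Z'\}.$$

*Proof.* Lemma 3 gives $V(w_x)\le\Psi(w)$ for both values of $x$, since $1-U$ has the same law as $U$. By Lemmas 1 and 4 and Jensen's inequality, $\Psi(w)$ is a supermartingale under $\mathbb P_\bot$. It starts at $\Psi(\mathbf 1)$, so (1) yields the first inequality. The second is a correlation inequality, proved in Appendix C. ∎

*Lemma Insight* - A player may correlate his or her two weights in any adaptive way. Lemma 5 shows that this cannot beat the value of two independent Poisson processes, one for each side.

### 5.3 Optimal Success Probability and Protocol

Algorithm 1 keeps each side flat and always thins the side whose current index is smaller.

> **Algorithm 1: Balanced Withdrawal Protocol**
>
> **Input:** a scale $c$, a ratio $\gamma>1$, and a round limit $N$.
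>
> 1. Each player announces a side. The owner announces $X$, and every innocent player announces a fair coin toss.
> 2. For $x\in\{0,1\}$, let $A_x$ be the set of players who announced $x$, and set the level $M_x=2$. At all times, write $\kappa_x=c_{|A_x|}M_x$.
> 3. While $|A_0|\ge2$ and $|A_1|\ge2$, and for at most $N$ rounds, do the following.
>    - Choose the side $x$ with the smaller $\kappa_x$.
>    - Each member of $A_x$ says "stay" or "leave". The owner stays. Innocent players stay independently with probability $1/\gamma$.
>    - Remove those who left from $A_x$, and multiply $M_x$ by $\gamma$.
> 4. Output the side with the larger $\kappa_x$.
>
> All ties are resolved in favor of side $0$.

Let $B$ be binomial with parameters $k$ and $1/2$, independent of the variables $K_m$ and $K'_m$.

**Lemma 6.** *Letting $N\to\infty$ and then $\gamma\downarrow1$ in Algorithm 1 gives the following bounds.*

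*(a) For the scale $c^*$, we have $s_k\ge L_k:=\frac1k\,\mathbb E\max\{K_B,K'_{k-B}\}$.*

*(b) For the scale $c_m=(m-1)_+$, we have $s_k\ge\frac1k\,\mathbb E\min\{K_B,K'_{k-B}\}$.*

*Proof.* The key fact is that $\max\{\kappa_0,\kappa_1\}$ never decreases. The full argument is in Appendix D. ∎

**Lemma 7.** *For any scale and $f\in\{\max,\min\}$,*
$$\frac1k\,\mathbb E f(K_B,K'_{k-B})\ \uparrow\ \frac12\,\mathbb Ef(Z,Z')\qquad(k\to\infty).$$
*For the scale $c^*$, we have $\mathbb EZ=1$, and for $f=\max$ the two sides differ by at most $2/k$.*

*Proof.* Appendix E proves this by embedding both sides in one Poisson process. ∎

**Theorem 1.** *Let $c^*$ be the scale defined by (4). Let $Z=\sup_i c^*_i/\Gamma_i$, let $Z'$ be an independent copy, and put*
$$s^*=\tfrac12\,\mathbb E\max\{Z,Z'\}.$$
*Then, for every $k\ge2$,*
$$s^*-\frac2k\ \le\ L_k\ \le\ s_k\ \le\ s^*.$$
*In particular, $\lim_{k\to\infty}s_k=\sup_k s_k=s^*$.*

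*Proof.* The three inequalities are Lemma 7, Lemma 6(a), and Lemma 5, respectively. ∎

*Practical Implications of Theorem* - Algorithm 1 is asymptotically optimal, although it tracks only two sets and two levels. The theorem also makes $s^*$ computable to any precision. By (3) and (4), each $c^*_m$ solves a monotone equation in one variable, and $L_k$ is a finite sum of integrals of piecewise rational functions.

### 5.4 Theorem Insights on Optimality

The adversary removes the largest weight on the output side. Randomizing a smaller weight to either zero or that maximum costs nothing in expectation. This is why flat vectors suffice in Lemma 3.

Raising the common level of a side does have a cost, and the scale $c^*$ accounts for it exactly. The payoff of a flat side equals the expected highest index that it would reach under continuous thinning. Thinning therefore loses value only when a side is output after its index has fallen below an earlier peak. Algorithm 1 never does this, because it leaves the leading side untouched. In the limit, it collects the larger of the two highest indices, which is all that Lemma 5 allows.

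## 6 Numerical Examples

For $m=2$, equation (4) gives $c^*_2=1/2$, so $\Pr[K_2\le v]=1-1/(4v^2)$ for $v\ge1/2$. For $m=3$, it becomes $c+1/(4c)=4/3$, so $c^*_3=(4+\sqrt7)/6$. The first terms, rounded, are as follows.

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $c^*_m$ | 0.500 | 1.108 | 1.727 | 2.351 | 2.976 |

These values are close to an arithmetic progression. Linear scales can be analyzed in closed form, and they enclose $s^*$ tightly.

**Corollary 1.** $\;0.621<e-\dfrac{e^2+1}{4}\le s^*<\dfrac58$.

*Proof.* Appendix F applies Lemma 6(b) for the lower bound, and Lemma 5 with $c_m=(5m-6)/8$ for the upper bound. ∎

The upper bound also improves on what is known in the smallest case.

**Corollary 2.** $\;s_2\le(\ln2)/2<0.34658$.

*Proof.* Use $c^*_2=1/2$, and let
$$D=\min\big\{\max(U_1,U_2),\ \max(1-U_1,1-U_2)\big\}.$$
Then $\Psi(\mathbf 1)=\frac12\mathbb E[1/D]$. By inclusion-exclusion, $\Pr[D\le t]=2t^2-(2t-1)_+^2$. Hence $D$ has density $4t$ on $[0,\frac12]$ and $4(1-t)$ on $[\frac12,1]$, and
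$$\mathbb E[1/D]=2+(4\ln2-2)=4\ln2 .$$
Lemma 5 gives $s_2\le\Psi(\mathbf 1)/4=(\ln 2)/2$. ∎

The following table compares these results with the earlier bounds.

| Quantity | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\lim_k s_k$ | 0.5644 [2] | 0.75 [2] | equals $s^*\in(0.621,\,0.625)$ |
| $s_2$ | 0.3384 [6] | 0.35183 [11] | less than $0.34658$ |

## 7 Related Work

Brody et al. [2] defined the problem, proved $1/3\le s_2\le3/8$, and obtained the many-player bounds above. Lemma 1 restates their geometric formulation with likelihood ratios, and the supermartingale step of Lemma 5 is their concavity method. They also used random withdrawals, to select a group of players for a majority vote. *In our protocol, the vote comes first, and adaptive withdrawals then decide the output.*

Doerr and Künnemann [6] proved $0.3384\le s_2\le0.3672$. Scheder, Tang, and Zhang [11] reduced the upper bound to $0.35183$ by sum-of-squares programming. *These bounds concern two players only.* Jakobsen [10] found the rate at which many owners can leak information under a cap on the adversary's posterior. Posteriors equal to zero or to the cap are extremal there as well. *That work does not determine the value for one owner and one bit.*

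A similar principle of flattening each outcome and balancing the two outcomes appears in Chen, Golubchik, and Pal [3, Section 7.4]. Their mechanism is chosen once, by a single party, and its thresholds are fixed by fidelity constraints. Our proofs do not depend on their theorems.

Several other ingredients are adaptations of known ideas. Representing a payoff as an expected running maximum of an index goes back to Weber's proof of the Gittins index theorem [12] and to Bank and El Karoui [1]. Dumitriu, Tetali, and Winkler [7] used an index rule to choose which of several Markov chains to advance until one finishes. The pairing of $U$ with $1-U$ is the classical countermonotone coupling. Equation (6) below is a linear boundary-crossing formula of the kind found by Daniels [4] and Dempster [5], which we derive directly.

## 8 Summary

We determined the optimal success probability of cryptogenography with many players. Flattening bounds the payoff of each side by an expected index. Coupling the two indices bounds every protocol, and balancing them gives a protocol that meets the bound in the limit. The same bound improves the two-player record. The exact value of $s_k$ for fixed $k$ remains open, including $k=2$, and we do not know an elementary closed form for $s^*$.

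# Appendix

We use two standard facts.

**Fact 1.** For $m\ge1$, the vector $(\Gamma_i/\Gamma_{m+1})_{i\le m}$ has the law of the increasing order statistics of $m$ independent uniform variables, and it is independent of $\Gamma_{m+1}$. Moreover, $\mathbb E[1/\Gamma_{m+1}]=1/m$.

**Fact 2** (Harris's inequality [9, 8]). If two events are both increasing in the same finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

We write $Z^{(m)}=\max_{i\le m}c_i/\Gamma_i$, with $Z^{(0)}=0$, so that $Z^{(m)}\uparrow Z$. By Fact 1, $\Gamma_{m+1}Z^{(m)}$ has the law of $K_m$ and is independent of $\Gamma_{m+1}$.

## A Proof of Lemma 2

Every $1/U_j$ is at least one, so $K_m\ge c_m$. Let $m\ge2$ and $Y=\max_{j\le m}U_j$. Then $Y$ has density $my^{m-1}$ on $(0,1)$. Given $Y$, the other $m-1$ variables are independent and uniform on $(0,Y)$. Therefore
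$$K_m\ \overset{d}{=}\ \max\{K_{m-1},c_m\}/Y,$$
where $K_{m-1}$ and $Y$ are independent.

Equation (3) is clear for $m=1$. For $m\ge2$ and $v\ge c_m$, induction gives
$$\Pr[K_m\le v]=\int_{c_m/v}^1my^{m-1}\,\frac{p_{m-1}(vy)}{(vy)^{m-1}}\,dy=\frac{m}{v^m}\int_{c_m}^vp_{m-1}(t)\,dt .$$

Since $\mathbb E[1/Y]=m/(m-1)$, we also have
$$\mathbb EK_m=\frac m{m-1}\Big(\mathbb EK_{m-1}+\mathbb E(c_m-K_{m-1})_+\Big),$$
which is finite by induction. If $\mathbb EK_{m-1}=m-2$, then $\mathbb EK_m=m-1$ is equivalent to (4), because $(m-1)^2/m=m-2+1/m$.

The function $c\mapsto\mathbb E(c-K_{m-1})_+$ vanishes for $c\le c_{m-1}$. It is continuous, unbounded, and strictly increasing where it is positive. Thus (4) has exactly one solution, and that solution exceeds $c^*_{m-1}$. ∎

## B Proof of Lemma 4

Finiteness follows from $\Psi(w)\le2\,(\max_{x,j}w_{x,j})\,\mathbb EK_k$. Let $G_v$ be the event that both indices in (5) are at most $v$. Then
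$$\Psi(w)=\int_0^\infty\big(1-\Pr[G_v]\big)\,dv .$$
It suffices to show that $\Pr[G_v]$ is convex in $(w_{0,j},w_{1,j})$ for each $v>0$.

Fix the other players' weights and condition on $(U_i)_{i\ne j}$. For side $x$, let $I_x$ be the set of values $y\ge0$ of the $j$-th argument of $K$ for which the index of that side is at most $v$. By monotonicity and continuity, $I_x$ is closed and downward closed in $[0,\infty)$. It does not depend on $(w_{0,j},w_{1,j})$.

If $0\in I_x$, then $y=v/c_k$ also belongs to $I_x$. Indeed, in the last expression of (2), thresholds $t\le y$ contribute at most $v$, and thresholds $t>y$ contribute the same amount as when the $j$-th argument is zero. Hence $I_x$ is either empty or equal to $\{y\ge0:y\le a_x\}$ for some $a_x\in(0,\infty]$.

If either set is empty, the conditional probability of $G_v$ is identically zero. Otherwise, $G_v$ is the event
$$w_{0,j}/a_0\ \le\ U_j\ \le\ 1-w_{1,j}/a_1,$$
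whose probability is
$$\big(1-w_{0,j}/a_0-w_{1,j}/a_1\big)_+ .$$
In both cases the conditional probability is convex in the pair. Averaging over $(U_i)_{i\ne j}$ preserves convexity. ∎

## C Proof of the Second Inequality of Lemma 5

Let $E_1,\dots,E_{k+1}$ be independent unit exponential variables with sum $T$. For $i\le k$, put
$$\Gamma_i=E_1+\dots+E_i,\qquad\bar\Gamma_i=E_{k+1}+\dots+E_{k+2-i}.$$
Let $\bar Z^{(k)}=\max_{i\le k}c_i/\bar\Gamma_i$, which has the same law as $Z^{(k)}$.

By Fact 1, we may take $\Gamma_i/T$ as the order statistics of $U_1,\dots,U_k$. The order statistics of $1-U_1,\dots,1-U_k$ are then $\bar\Gamma_i/T$. These ratios are independent of $T$, so
$$\mathbb E\max\{Z^{(k)},\bar Z^{(k)}\}=\mathbb E[1/T]\;\Psi(\mathbf 1)=\Psi(\mathbf 1)/k .$$

The events $\{Z^{(k)}\le v\}$ and $\{\bar Z^{(k)}\le v\}$ are both increasing in $(E_1,\dots,E_{k+1})$. By Fact 2,
$$\Pr\big[\max\{Z^{(k)},\bar Z^{(k)}\}\le v\big]\ \ge\ \Pr[Z^{(k)}\le v]^2\ \ge\ \Pr[Z\le v]^2 .$$
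Integrating the complementary probabilities over $v>0$ gives $\Psi(\mathbf 1)/k\le\mathbb E\max\{Z,Z'\}$. ∎

## D Proof of Lemma 6

Algorithm 1 is a regular protocol. After Step 2 and after each round, $w_{x,j}=M_x$ for $j\in A_x$, and $w_{x,j}=0$ otherwise. Thus
$$V(w_x)=(|A_x|-1)_+\,M_x .$$

**Marks.** Under $\mathbb P_\bot$, we generate the run as follows. Give player $j$ a mark $\xi_j=2/U_j$, independent of the announced sides. A player stays in a round exactly when his or her mark is at least the new level of that side. This has the correct law, because $\Pr[\xi_j\ge\gamma M\mid\xi_j\ge M]=1/\gamma$ for $M\ge2$.

Each transcript restricts every mark separately. Hence, given the transcript, the marks of the members of $A_x$ are independent copies of $M_x/U_1$.

Let $R_x$ be the index of the marks of *all* players who announced $x$. Then $(R_0,R_1)$ has the law of $2(K_B,K'_{k-B})$.

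**Termination.** Let $F_N$ be the event that some side has at most one member when the loop ends. After $N$ rounds, one level is at least $2\gamma^{N/2}$. All marks are finite, so the events $F_N$ increase to an event of probability one.

**A pathwise bound.** From now on, $A_x$, $M_x$, and $\kappa_x$ denote final values. Let $z$ be the output, let $\lambda=\kappa_z$, and let $\hat R_x$ be the index of the marks in $A_x$.

Each round leaves untouched a side that attains $\max\{\kappa_0,\kappa_1\}$. This maximum therefore never decreases, and every earlier value of either $\kappa_x$ is at most $\lambda$.

Let $\nu_x(t)$ count the players who announced $x$ and have mark at least $t$. All marks are at least $2$, so (2) gives $R_x=\max_{t\ge2}t\,c_{\nu_x(t)}$. If $2\le t<M_x$, then side $x$ had an earlier level $M$ with $M\le t<\gamma M$, and
$$t\,c_{\nu_x(t)}\le\gamma M c_{\nu_x(M)}\le\gamma\lambda .$$
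If $t\ge M_x$, then only members of $A_x$ are counted, and the term is at most $\hat R_x$. Thus $R_x\le\max\{\gamma\lambda,\hat R_x\}$.

We have $\hat R_z\ge\lambda$, since every mark in $A_z$ is at least $M_z$. On $F_N$, the side $1-z$ has at most one member, because $\kappa_x>0$ exactly when $|A_x|\ge2$. Hence $\hat R_{1-z}=0$ there. Consequently, on $F_N$,
$$\max\{R_0,R_1\}\le\gamma\hat R_z,\qquad\min\{R_0,R_1\}\le\gamma\lambda .$$

**Part (a).** For the scale $c^*$, the conditional law of the marks gives
$$\mathbb E_\bot[\hat R_z\mid\text{transcript}]=(|A_z|-1)_+M_z=V(w_z).$$
By (1), the success probability equals
$$\frac1{2k}\,\mathbb E_\bot\hat R_z\ \ge\ \frac1{2k\gamma}\,\mathbb E\big[\max\{R_0,R_1\}\,\mathbf 1_{F_N}\big].$$
By monotone convergence, the right side tends to $L_k/\gamma$ as $N\to\infty$. Now let $\gamma\downarrow1$.

**Part (b).** For $c_m=(m-1)_+$, we have $V(w_z)=\lambda$. The success probability is therefore at least $\frac1{2k\gamma}\mathbb E[\min\{R_0,R_1\}\mathbf 1_{F_N}]$. Take the same limits. ∎

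## E Proof of Lemma 7

Take a Poisson process of rate two with arrival times $T_1<T_2<\cdots$, and color each arrival $0$ or $1$ by a fair coin. The color classes are independent unit-rate Poisson processes. We use them to define $Z$ and $Z'$.

Let $B$ count the arrivals of color $0$ among the first $k$. By Fact 1, the pair
$$T_{k+1}\cdot\big(Z^{(B)},Z'^{(k-B)}\big)$$
has the law of $(K_B,K'_{k-B})$ and is independent of $T_{k+1}$. Since $\mathbb E[1/T_{k+1}]=2/k$,
$$\frac12\,\mathbb Ef\big(Z^{(B)},Z'^{(k-B)}\big)=\frac1k\,\mathbb Ef(K_B,K'_{k-B}).$$
As $k$ grows, both $B$ and $k-B$ are nondecreasing and tend to infinity almost surely. Monotone convergence proves the first claim.

For the scale $c^*$, Fact 1 gives $\mathbb EZ^{(m)}=(m-1)/m$, so $\mathbb EZ=1$. The coupling above gives
$$\mathbb EZ^{(B)}=\frac2k\,\mathbb E(B-1)_+\ge1-\frac2k,$$
and the same bound holds for $Z'^{(k-B)}$. Finally,
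$$\max\{Z,Z'\}-\max\{Z^{(B)},Z'^{(k-B)}\}\le\big(Z-Z^{(B)}\big)+\big(Z'-Z'^{(k-B)}\big).$$
The right side has expectation at most $4/k$. Dividing by two completes the proof. ∎

## F Proof of Corollary 1

### F.1 Linear Scales

Let $c_m=a(m-u)$ for $m\ge2$, where $a>0$ and $1\le u<2$. When $a=1$, the solution of (3) for $m\ge2$ is
$$p_m(v)=(v+u-m)\Big[(v+u)^{m-1}-m(u-1)(v+u-1)^{m-2}\Big]. \tag{6}$$
Indeed, for $m=2$ this equals $v^2-(2-u)^2$. For $m\ge3$, it vanishes at $v=m-u$, and differentiation gives $p_m'=mp_{m-1}$. Changing $a$ multiplies $K_m$ by $a$.

Write $n=m-u$. For $0<y\le1$, equation (6) gives
$$\Pr\Big[K_m\le\frac{an}y\Big]=(1-y)\Big[\Big(1+\frac{uy}n\Big)^{m-1}-\frac{m(u-1)y}{n}\Big(1+\frac{(u-1)y}n\Big)^{m-2}\Big]. \tag{7}$$
The bracket equals $\sum_{j\ge0}r_{m,j}y^j$, where
$$r_{m,j}=\binom{m-1}{j}n^{-j}\Big(u^j-\frac{jm}{m-1}(u-1)^j\Big),\qquad r_{m,0}=r_{m,1}=1 .$$
Thus $\Pr[K_m>an/y]=\sum_{j\ge2}(r_{m,j-1}-r_{m,j})y^j$. Integrating this tail and using $K_m\ge an$, we obtain
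$$\mathbb EK_m=an\Big(1+\sum_{j\ge2}\frac{r_{m,j-1}-r_{m,j}}{j-1}\Big)=an\,(2-\sigma_m),\qquad\sigma_m=\sum_{j\ge2}\frac{r_{m,j}}{j(j-1)}. \tag{8}$$

The variable $K_m/n$ has the law of $\Gamma_{m+1}Z^{(m)}/n$, which tends to $Z$ almost surely. Passing to the limit in (7) shows that $Z\ge a$ and that, for $0<y\le1$,
$$\Pr[Z>a/y]=g(y):=1-(1-y)\big(e^{uy}-(u-1)y\,e^{(u-1)y}\big)=\sum_{j\ge2}d_jy^j .$$
Here $d_j=r_{j-1}-r_j$ and $r_j=(u^j-j(u-1)^j)/j!$. Integrating the tails of $Z$ and $\min\{Z,Z'\}$ gives
$$\mathbb EZ=a(2-\sigma),\qquad\mathbb E\min\{Z,Z'\}=a(1+I), \tag{9}$$
where
$$\sigma=\sum_{j\ge2}\frac{r_j}{j(j-1)},\qquad I=\int_0^1\frac{g(y)^2}{y^2}\,dy=\sum_{i,j\ge2}\frac{d_id_j}{i+j-1}.$$

### F.2 The Lower Bound

Take $a=u=1$. Then $g(y)^2=1-2(1-y)e^y+(1-y)^2e^{2y}$. Its coefficient of $y^j$ is zero for $j<4$, and it is $(j-1)\big(2+(j-4)2^{j-2}\big)/j!$ for $j\ge4$. Therefore
$$I=\sum_{j\ge4}\frac{2+(j-4)2^{j-2}}{j!}=2e-\frac{e^2}2-\frac32 .$$
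By Theorem 1, Lemma 6(b), Lemma 7, and (9),
$$s^*\ge\frac{1+I}2=e-\frac{e^2+1}4=0.62101\ldots$$

### F.3 The Upper Bound

Take $a=5/8$ and $u=6/5$. We first check that this scale is dominant. By (8), we need
$$\sigma_m\le0.4-0.32/n .$$
For $m=2$, both sides are zero. For $m\ge3$, we have $n\ge1.8$. Put
$$\theta=\frac{(m-1)(m-2)}{n^2}=1-\frac{0.6}n-\frac{0.16}{n^2}.$$
Then $r_{m,2}\le0.68\,\theta$. Since $(m-3)/n=1-1.8/n$, we also have
$$r_{m,j}\le\theta\,(1-1.8/n)\,1.2^j/j!\qquad(j\ge3).$$
Using $\sum_{j\ge3}1.2^j/(j!\,j(j-1))<0.057$, we obtain
$$\sigma_m\le0.34\,\theta+0.057\Big(1-\frac{0.6}n\Big)\Big(1-\frac{1.8}n\Big)=0.397-\frac{0.3408}n+\frac{0.00716}{n^2}\le0.4-\frac{0.32}n .$$
So the scale is dominant. Theorem 1, Lemma 5, and (9) now give
$$s^*\le\mathbb EZ-\tfrac12\,\mathbb E\min\{Z,Z'\}=\tfrac5{16}\,(3-2\sigma-I).$$

For $j\ge1$, we have $\frac56u^j/j!\le r_j\le u^j/j!$. Hence all $r_j$ and $d_j$ are positive, and partial sums bound $\sigma$ and $I$ from below. The terms $j=2,\dots,6$ give
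$$\sigma>0.34+0.04733+0.00717+0.00103+0.00013>0.3956 .$$
The coefficients $d_2,\dots,d_8$ are at least
$$0.32,\quad0.396,\quad0.19786,\quad0.06541,\quad0.01657,\quad0.00343,\quad0.00060 .$$
Grouping the terms of $I$ by $i+j=4,\dots,12$ gives
$$I>0.03413+0.06336+0.05668+0.03309+0.01450+0.00515+0.00154+0.00040+0.00008>0.2089 .$$
Thus $2\sigma+I>1$, and $s^*<5/8$. ∎
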